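# A Dichotomy for LMSR Pricing of Regular Bets on Permutations

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Fortnow, Lambert, Pennock and Wortman proved that pricing under the logarithmic market scoring rule (LMSR) is #P-hard for subset, pair and Boolean betting. We determine how far this hardness extends among finite menus of *regular* bets on rankings. Such a bet can be placed on any tuple of candidates, and is a Boolean combination of statements about constant margins, quantiles and congruences of their positions. Every such menu is either priced in polynomial time by a simple dynamic program or is #P-hard to price, even at arbitrarily small volume. In the hard case it simulates one of the three original markets. For hard menus that use no congruences, and with short sales allowed, even approximating prices within any additive constant below 1/2 is NP-hard.

## 1 Introduction

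A racetrack has to decide which bets to sell. It might offer "A finishes in the top three," "A finishes immediately ahead of B," or "A and B both finish in the top half." If one LMSR market maker [13] serves all of these bets, their prices stay consistent and the track's loss is bounded. Each price, however, is a sum over $n!$ rankings.

Chen et al. [7] showed that such sums are #P-hard for two languages on rankings and one on Boolean events, and asked about other betting scenarios. Their results leave room for a different menu that says something about how the candidates relate throughout the field and can still be priced exactly.

We close this gap for finite menus of regular bets. These include all the bets above, and every bet on a fixed number of candidates that a finite automaton can settle by reading the finishing order. A regular menu singles out a constant number of special positions and divides the others into a constant number of zones. We call it *tiered* if, once the occupants of the special positions are known, each bet depends on the zone of at most one candidate. We prove the following.

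- Tiered menus can be priced in polynomial time. All other regular menus are #P-hard to price (Theorem 2).
- For untiered menus without congruences, it is NP-hard to approximate prices and to compute the worst-case payout of a set of orders, when short sales are allowed (Theorem 10).

For example, "A wins and B finishes in the top half" is easy, while "A and B both finish in the top half" is hard. So is every nonconstant bet on the relative order of a fixed number of candidates.

The obstacle is that a menu need not let us place any candidate in a chosen position. A gadget can therefore appear in unintended places, where it behaves differently, and these appearances contribute to the exact sum. We use many copies of the gadget and arrange that *most* copies work in *every* contributing ranking. The partition function of the simulated market then appears as a factor of very high multiplicity, which can be recognized whatever the other copies do.

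## 2 Related Work

Chen et al. [8] introduced subset and pair betting and studied order matching. The work closest to ours is [7]. We use its three hard markets and its telescoping argument, and our dichotomy contains its pair betting theorem. Abernethy, Chen and Vaughan [1] obtain efficient markets by replacing LMSR, and Dudík et al. [12] price interval securities quickly.

Other hardness results restrict the instances of a single counting problem. Examples are linear extensions of restricted posets [11] and perfect matchings of monotone graphs [17]. Monomial symmetric polynomials [2, 9] correspond to securities on one candidate with many payoff levels.

Dichotomies for weighted counting constraint problems [5, 6] assume a fixed finite domain and unrestricted assignments. Here the domain grows and the assignment must be a bijection. The classification of temporal constraints [3] concerns satisfiability. We know of no earlier classification of LMSR pricing for regular bets.

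Several of our tools have precedents. Interpolation in counting reductions goes back to Valiant [19]. Passing from a polynomial to one of its factors is familiar from algebraic complexity [15]. Our extremal gadget in Section 6.2 is in the spirit of the matching gadgets of Curticapean and Marx [10].

## 3 Background

### 3.1 Logarithmic Market Scoring Rules

An outcome is a ranking $\sigma$ that puts candidate $i$ in position $\sigma(i)\in\{1,\dots,n\}$. A security $S$ pays $S(\sigma)\in\{0,1\}$. With $q_S$ shares outstanding, the LMSR cost function is

$$C(q)=b\ln\sum_\sigma \exp\Big(\sum_S q_S S(\sigma)/b\Big).$$

The price of $S$ is the fraction of the sum contributed by rankings in which $S$ pays. A transaction costs the change in $C$. Inputs are the rational numbers $e^{q_S/b}$, and a cost or payment $y$ is reported as $e^{y/b}$. Hardness is under polynomial-time Turing reductions.

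A *bundle* is a constant plus a linear combination of securities, with polynomially bounded coefficients in $\frac12\mathbb Z$.

**Lemma 1.** *Fix $\varepsilon>0$. Suppose an oracle gives prices, costs or payments at states with $q\ge0$ and $\sum_S q_S\le\varepsilon b$. Then for any constant number of bundles, we can count in polynomial time the rankings that give them any specified values.*

*Proof.* Drop the constants, double each bundle, and split it into positive and negative parts. Using these parts as digits in a large base, form one bundle $T$ whose value determines them all. Its coefficients are nonnegative integers with a polynomially bounded sum $R$. It suffices to find $W(t)=\sum_\sigma t^{T(\sigma)}$, which has degree at most $R$.

Buy $b\ln t$ copies of $T$, for each of $2R+1$ rational values $t\in(1,1+\varepsilon/R]$. The cost gives $W(t)$ and the payment gives $W(t)/n!$, so in these cases we interpolate.

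Prices give $p(t)=tW'(t)/W(t)$. Solve the linear equations $tU'(t)=p(t)U(t)$ and $U(1)=n!$ for a polynomial $U$ of degree at most $R$. For any solution, $U'W-UW'$ has degree below $2R$ and vanishes at every query. Hence $U/W$ is constant and $U=W$. ∎

### 3.2 Complexity of Counting

We call the markets of [7] the *model markets*.

- **Subset betting.** The outcomes are rankings of $k$ candidates, and $\langle i|j\rangle$ pays if $i$ is in position $j$.
- **Pair betting.** The outcomes are the same, and $\langle i>j\rangle$ pays if $i$ beats $j$.
- **Boolean betting.** The outcomes are assignments to $k$ events, and the securities are disjunctions of two literals on distinct events.

In each market it is #P-hard to count the outcomes in which every security of a given set $E$ pays. These problems are the permanent [18], counting linear extensions [4], and #2-SAT [19]. In the last two markets, maximizing the number of paying securities of $E$ is NP-hard, by reduction from feedback arc set and maximum cut [16].

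We write $G$ for the group $S_k$ in the first two markets and $\mathbb Z_2^k$ in the third. There are $|G|$ outcomes in each case.

## 4 LMSR for Regular Betting

### 4.1 The Dichotomy

A *regular bet type* is a fixed Boolean combination $f(x_1,\dots,x_r)$ of statements

$$x_i-x_j\le d,\qquad x_i\le\alpha n+d,\qquad x_i\equiv d \pmod\mu,\qquad n\equiv d\pmod\mu,$$

with integer constants $d$ and rational constants $\alpha\in[0,1]$. A *regular menu* is a finite set of such types. For each type $f$ and each tuple of distinct candidates $(i_1,\dots,i_r)$, it offers a security paying $f(\sigma(i_1),\dots,\sigma(i_r))$. Bets settled by a finite automaton have this form, because the effect on the automaton of a run of unnamed candidates is eventually periodic in its length.

We take $r$ and $\mu$ common to the menu, with $\mu=1$ if no congruences occur. Let $c$ be a multiple of $\mu$ and of all denominators, larger than every $|d|+1$.

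The points $\lfloor sn/c\rfloor$, for $0\le s\le c$, are *landmarks*. A position within distance $rc$ of a landmark is *special*. Two nonspecial positions are in the same *zone* if they lie between the same consecutive landmarks and are congruent modulo $\mu$. Constants in $O(\cdot)$ depend only on the menu.

The menu is **tiered** if the following holds for all large $n$ and every type $f$. Whenever some arguments of $f$ (possibly none) are fixed at special positions and the rest range over nonspecial positions, $f$ is constant or is a function of the zone of a single argument.

**Theorem 2.** *Fix a regular menu. If it is tiered, then LMSR prices, costs and payments are computable in polynomial time. Otherwise each of them is #P-hard to compute. For every fixed $\varepsilon>0$, this hardness holds at states with no short positions and at most $\varepsilon b$ shares in total.*

*Proof for tiered menus.* Enumerate the $n^{O(1)}$ ways to fill the special positions. For each one, the weight of a ranking is a known constant times $\prod_i w_{i,t(i)}$. Here $i$ ranges over the remaining candidates, $t(i)$ is the zone of $i$, and the $w_{i,t}$ are known rationals. If zone $t$ has $n_t$ positions, the sum of these products is $\prod_t n_t!$ times the coefficient of $\prod_t y_t^{n_t}$ in

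$$\prod_i\Big(\sum_t w_{i,t}\,y_t\Big).$$

There are $O(1)$ variables, so we can expand this polynomial. For the numerator of a price, give weight zero to the cases in which the security does not pay. ∎

The hardness proof occupies the rest of this section and Sections 5 and 6.

### 4.2 Three Ways to Be Untiered

Restrict $n$ to large values in one residue class modulo $c\mu$. The *shape* of a tuple of positions records their residues modulo $\mu$, their order together with the landmarks, and all distances of at most $c$ among these points. The payoff $f$ depends only on the shape.

Join points at distance at most $c$, and call the components *clusters*. A cluster without a landmark can be translated by multiples of $\mu$. The shape is unchanged as long as the clusters stay separate and in order. We can therefore *stretch* any configuration of $O(1)$ points: for every large $n$ in the class, its shape has a realization whose clusters are $\Omega(n)$ apart.

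For a set $J$ of arguments, call the other arguments *helpers*. If the helpers have positions $z$, write $f_z$ for the resulting function of the arguments in $J$. A position is *clear* if it is more than $c$ away from $z$ and from all landmarks. It then lies in a *gap* between consecutive clusters of $z$ and the landmarks. Its *class* is this gap together with its residue. A tuple of clear positions is *spread* if its entries are pairwise more than $c$ apart.

A *double difference* of a matrix $M$ is a number of the form

$$M(\gamma_0,\delta_0)-M(\gamma_0,\delta_1)-M(\gamma_1,\delta_0)+M(\gamma_1,\delta_1).$$

**Lemma 3.** *An untiered menu has a type $f$, a residue class of $n$ and a set $J$ for which one of the following holds.*

- **(P)** *$|J|=2$, and there are $z$ and two classes, possibly equal, in one gap with this property: on spread pairs of these classes, $f_z$ is 1 in one order and 0 in the other.*
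- **(S)** *$|J|\ge2$, and for every $z$ there is a function $\mathrm{base}_z$ of the classes that agrees with $f_z$ on every clear tuple that is not a single cluster. For some $z$, the two disagree on some clear tuple.*
- **(B)** *$|J|=2$, and for every $z$, the function $f_z$ on nonspecial positions is given by a matrix $M_z$ indexed by zones. Some $M_z$ has a nonzero double difference.*

*Proof.* Choose $f$ and a residue class in which the definition of tiered fails for arbitrarily large $n$. Assume that (P) fails for all $J$.

Then, for every $J$ and $z$, spread tuples with the same classes have the same payoff. Indeed, after stretching, we can exchange the order of two consecutive entries in a gap, keeping their residues and treating all other entries as helpers. Call this common payoff $\mathrm{base}_z$.

Suppose some $f_z$ differs from $\mathrm{base}_z$ on a clear tuple. Choose $J$ of minimum size for which this happens. Necessarily $|J|\ge2$. Now take any $z$ and any clear $J$-tuple with several clusters, and stretch. Treat all but one of these clusters as helpers. By minimality, we can spread out the remaining cluster within its gap, keeping residues, without changing the payoff. Doing this for each cluster in turn proves (S).

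Otherwise every $f_z$ is a function of the classes on clear tuples. Apply this with the arguments in landmark clusters as helpers. These arguments all occupy special positions, so $f$ is determined by the exact positions of its special arguments and the zones of the others.

Since $f$ violates the definition of tiered, some choice of special arguments leaves a function of the zones that depends on at least two arguments. If all its double differences in pairs of arguments vanished, it would be a sum of functions of one argument each. A sum with two nonconstant terms takes at least three values, but $f$ takes only two. This proves (B). ∎

## 5 Simulating One Market in Another

Our constructions use one fixed set of helper candidates and $m$ disjoint sets of candidates called *slots*. All other candidates are unused. The group $G$ of the model market permutes the candidates of each slot, so $G^m$ acts on rankings. We specify three things:

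- *rules*, which prescribe the payoffs of certain securities and together are invariant under $G^m$;
- for each slot $s$, a $G$-invariant bundle $\Lambda_s$, called its *slack*;
- for each slot $s$ and model security $e$, a bundle $g_{s,e}$ with values in $[-3,3]$.

The bundles of a slot name only its own candidates and the helpers. Slot $s$ is *faithful* in a ranking if, as we apply the elements of $G$ to that slot, $(g_{s,e})_e$ runs through the payoff vectors of the model outcomes once each.

The menu **simulates** the model market if, for every $k$, $m$ and $0<\eta\le1$, we can construct such data in time $\mathrm{poly}(k,m,1/\eta)$ with the following properties.

1. Some ranking obeys the rules and has every slot faithful with slack zero.
2. In every ranking that obeys the rules, all but $O(1)$ slots satisfy $\Lambda_s\ge-\eta D$, and also satisfy $\Lambda_s\ge D$ if they are unfaithful.

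Here $D\ge1$ is an integer. Both $D$ and all values $|\Lambda_s|$ must be at most some $P=\mathrm{poly}(k,1/\eta)$ that does not depend on $m$.

**Lemma 4.** *If a menu simulates a model market, then each oracle of Lemma 1 is #P-hard.*

*Proof.* Take $\eta=1/40$. Call a ranking *admissible* if it obeys the rules and $\sum_s\Lambda_s=0$. The admissible rankings form a nonempty $G^m$-invariant set. By property 2, each has at most $\eta m+O(P)$ unfaithful slots. Choose a polynomially bounded $m$, divisible by 20, for which this is at most $m/20$.

Let $\lambda=(|G|+1)^2$. For a set $E$ of model securities, put

$$h(E)=\sum_{\omega}\lambda^{|\{e'\in E\,:\,e'\text{ pays in }\omega\}|},$$

where $\omega$ ranges over the model outcomes. For $e\notin E$, write $h(E)=A+B$, where $B$ collects the outcomes in which $e$ pays. Both $A$ and $B$ are positive when $k\ge2$. We show how to compute $A/B$.

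Set $X=\sum_s g_{s,e}$ and $Y=\sum_s\sum_{e'\in E}g_{s,e'}$. The number of obeyed rules is a bundle, so Lemma 1 gives us the Laurent polynomial

$$Z(y)=\sum_{\sigma\text{ admissible}}\lambda^{Y(\sigma)}\,y^{2X(\sigma)}.$$

It is nonzero and has rational coefficients.

Average each term over $G^m$. The average is a product with one factor per slot, and a faithful slot contributes $(A+By^2)/|G|$. Hence

$$(A+By^2)^{19m/20}\quad\text{divides}\quad Z(y).$$

At most $m/20$ slots have $g_{s,e}\notin\{0,1\}$, so the exponents of $Z$ lie between $-0.3m$ and $2.2m$. Thus $Z$ has at most $2.5m$ nonzero roots, counted with multiplicity, and the displayed factor accounts for $1.9m$ of them. The two roots of $A+By^2$ are therefore the only nonzero roots of multiplicity greater than $0.6m$. Square-free factorization recovers $A/B$.

We finish by telescoping, as in [7]. We know $h(\emptyset)=|G|$, and

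$$\frac{h(E\cup\{e\})}{h(E)}=\frac{A+\lambda B}{A+B}.$$

So we can compute $h(E)$ for any $E$. The number of outcomes in which all of $E$ pays is $\lfloor h(E)/\lambda^{|E|}\rfloor$. ∎

## 6 LMSR for Untiered Menus

We show that cases (P), (S) and (B) simulate pair, subset and Boolean betting, respectively. Given a ranking, we identify each candidate with its position. We write $z$ for the positions of the helpers and abbreviate $f_z$ to $f$. Property 2 must hold for every $z$, since we cannot control where the helpers finish.

We first record a pigeonhole argument. Suppose each slot is divided into *items* of $O(1)$ kinds, each item being a tuple of at most $r$ candidates. If all candidates of a slot are clear, its *signature* is the set of pairs (kind, classes) that occur among its items. For each such pair, choose one item of the slot as a *representative*.

Call a slot *ordinary* if it is clear and its signature is shared by $r+3$ slots with this property: representatives from different ones of these slots are more than $c$ apart. We call those slots its *witnesses*.

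**Lemma 5.** *In any ranking, all but $O(1)$ slots are ordinary.*

*Proof.* Only $O(1)$ positions are not clear, and there are $O(1)$ signatures. The representatives of a slot occupy $O(1)$ positions, so they come within distance $c$ of those of only $O(1)$ other slots. If a signature occurs more than a suitable constant number of times, witnesses can therefore be chosen greedily. ∎

### 6.1 Pair Betting

**Lemma 6.** *In case (P), the menu simulates pair betting.*

*Proof.* Call a candidate a *row* or a *column* according to whether it is used as the first or the second argument in $J$. These are the two kinds of item.

A slot consists of $k$ units, which $S_k$ permutes. Unit $i$ has a row $u_i$, a column $v_i$, a set $U_i$ of $L$ further rows, and a set $V_i$ of $L$ further columns. Here $L=2\lceil14ck/\eta\rceil$, and we put $D=L^2/2$. The rules within a unit are

$$f(u,v_i)=1\ \ (u\in U_i),\qquad f(u_i,v_i)=0,\qquad f(u_i,v)=1\ \ (v\in V_i).$$

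For any row $u$ of slot $s$ and column $v$ of a different slot $s'$, we require $f(u,v)=1$ if $s<s'$, and $f(u,v)=0$ otherwise.

Writing $F(U,V)$ for the sum of $f$ over $U\times V$, define

$$g_{s,\langle i>j\rangle}=f(u_i,v_j),\qquad \Lambda_s=\sum_{i<j}\big(F(U_i,V_j)+F(U_j,V_i)-L^2\big).$$

For property 1, stretch the gap given by (P). Traverse it in the direction in which a row followed by a column pays 1. Lay out the slots in order, and their units in order, each unit as $U_i,v_i,u_i,V_i$. Use the residues given by (P) and spacing greater than $c$. The rules hold, and each slot is faithful with slack zero.

For property 2, consider an ordinary slot, with a row class $\gamma$ and a column class $\delta$ in its signature. Let $u^1,u^2,u^3$ and $v^1,v^2,v^3$ represent these classes in three fixed witnesses, taken in slot order.

Since $f(u^1,v^2)=1$ and $f(u^2,v^1)=0$, the two classes lie in one gap and the payoff depends on their order. So there is a sign $\theta$ such that a spread pair of these classes pays exactly when $\theta(v-u)>0$. Comparing $u^1$ and $u^3$ with $v^2$ shows that $\theta$ is the sign of $u^3-u^1$, so it does not depend on $\delta$. Comparing $v^1$ and $v^3$ with $u^2$ shows that it does not depend on $\gamma$.

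After reflecting positions if necessary, all rows and columns of the slot thus satisfy

$$v-u>c\ \Rightarrow\ f(u,v)=1,\qquad u-v>c\ \Rightarrow\ f(u,v)=0.$$

The unit rules now give $\max U_i\le v_i+c$, $\ v_i\le u_i+c$ and $u_i\le\min V_i+c$.

Take two units with $v_i<v_j$. A nonpaying pair $(u,v)\in U_i\times V_j$ satisfies $v_i-2c<v\le u+c\le v_i+2c$. There are at most $16c^2$ such pairs. So the term of $\Lambda_s$ for these two units is at least $-16c^2$. There are now two possibilities.

- Some $(u,v)\in U_j\times V_i$ has $u-v>5c$. Then $v_j-u_i>3c$ and $u_j-v_i>c$, so $f(u_i,v_j)=1$ and $f(u_j,v_i)=0$.
- No such pair exists. Then every nonpaying pair in $U_j\times V_i$ has $-c\le u-v\le5c$, so $F(U_j,V_i)\ge L^2-7cL$.

In all cases $\Lambda_s\ge-8c^2k^2\ge-\eta D$. If the first possibility holds for every two units, the bundles $g$ describe the order of $v_1,\dots,v_k$, and the slot is faithful. Otherwise $\Lambda_s\ge L^2-7cL-8c^2k^2\ge D$. ∎

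### 6.2 Subset Betting

In case (S), call a clear $J$-tuple a *hit* if $f_z=1$ and $\mathrm{base}_z=0$ on it. We may replace $f$ by the bundle $1-f$, so we can assume that hits exist for some $z$. Every hit is a single cluster.

**Lemma 7.** *In case (S), the menu simulates subset betting.*

*Proof.* Write a $J$-tuple as $(u,v)$, where the *row* $u$ is its first entry and the *column* $v$ is the tuple of its other entries.

An $(\alpha,\beta)$-*star* consists of a hit $(u,v)$, together with $\alpha$ further columns that form hits with $u$ and $\beta$ further rows that form hits with $v$. All its positions must be distinct. They lie within $O(1)$ of $u$, so $\alpha+\beta$ is bounded. Choose a star that maximizes $\alpha+\beta$ over all $z$ and all large $n$ in the residue class.

A slot has main rows $u_1,\dots,u_k$ and main columns $v_1,\dots,v_k$. Each main row has $\alpha$ private columns, and each main column has $\beta$ private rows. These are the four kinds of item. The group $S_k$ permutes the main rows together with their private columns. The rules are as follows.

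- Every main item pays 1 with each of its private items.
- A row and a column in different slots pay 0, unless both are private, in which case there is no rule.

Take $D=1$ and

$$g_{s,\langle i|j\rangle}=f(u_i,v_j),\qquad \Lambda_s=k-\sum_{i,j}f(u_i,v_j).$$

For property 1, stretch the chosen star with its helpers. Place $mk$ translates of the star far apart in its gap, preserving residues. Each translate supplies one pair $u_i,v_i$ and their private items. A row and a column from different translates pay the base value, which is zero if either one is main. Thus the rules hold, and $(f(u_i,v_j))$ is the identity matrix in each slot.

For property 2, take an ordinary slot. The rules between two of its witnesses show that $\mathrm{base}_z(u,v)=0$ for every row and column of the slot that are not both private. Hence every such pair that pays is a hit.

Suppose $f(u_i,v_j)=f(u_i,v_{j'})=1$ with $j\ne j'$. Then $u_i$, $v_j$, their private items and $v_{j'}$ form an $(\alpha+1,\beta)$-star, contradicting maximality. In the same way, no main column pays with two main rows.

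So $(f(u_i,v_j))$ has at most one 1 in each row and column. Therefore $\Lambda_s$ is a nonnegative integer. If it is zero, the matrix is a permutation matrix and the slot is faithful. ∎

### 6.3 Boolean Betting

**Lemma 8.** *In case (B), the menu simulates Boolean betting.*

*Proof.* Among the matrices $M_z$ with a nonzero double difference, choose one that maximizes the number of distinct rows plus the number of distinct columns. Delete repeated rows and columns to obtain $M$.

Give each slot one *reference* candidate for each row of $M$ and one for each column. The rules require their payoff matrix to be $M$.

All but $O(1)$ slots avoid the special positions, and we consider only these slots. The references of such a slot exhibit $M$ as a submatrix of the actual $M_z$. By maximality, they represent every distinct row and column of $M_z$. So every candidate of the slot that we use as a first argument behaves as a row of $M$, identified by its payoffs against the reference columns. The same holds for second arguments and columns.

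Choose rows $\gamma_0,\gamma_1$ and columns $\delta_0,\delta_1$ of $M$ with double difference $\Delta\ne0$, minimizing the sum of the two Hamming distances. No third row agrees with $\gamma_0$ and $\gamma_1$ wherever they agree. Such a row would be closer to each of them than they are to each other, and would have a nonzero double difference with one of them. The same is true for columns.

Rules against the references can therefore confine a candidate $u$ to the rows $\gamma_0,\gamma_1$, and a candidate $v$ to the columns $\delta_0,\delta_1$. Let $[u],[v]\in\{0,1\}$ be the resulting subscripts. Each is expressed by one security against a distinguishing reference, or by its complement.

Now $f(u,v)=\ell([u],[v])+\Delta[u][v]$, where $|\Delta|\in\{1,2\}$ and $\ell$ is the affine function that agrees with $f$ at $(0,0)$, $(0,1)$ and $(1,0)$. Thus $[u][v]$ is expressed by the bundle $(f-\ell)/\Delta$. Since $\ell$ takes values in $[-1,2]$, this bundle lies in $[-2,2]$ in every ranking. It follows that each Boolean function of $[u]$ and $[v]$ is expressed by a bundle.

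For each event $i$, give the slot two confined rows $u_i,u_i'$ and two confined columns $v_i,v_i'$. The $i$th generator of $\mathbb Z_2^k$ exchanges the primed and unprimed candidates. Take $D=1$, and let $\Lambda_s$ be the bundle that counts violations of

$$[u_i]=[v_i],\qquad [u_i']=[v_i'],\qquad [u_i]\ne[v_i'],\qquad [u_i']\ne[v_i]\qquad(1\le i\le k).$$

This bundle is invariant, and it is a nonnegative integer in the slots under consideration. When it is zero, $u_i$ and $v_i$ carry one bit, and $u_i'$ and $v_i'$ carry its negation.

For a disjunction $e$ of two literals, let $g_{s,e}$ be one minus the product bundle of a row and a column carrying the negated literals. It takes values in $[-1,3]$. A slot with slack zero is then faithful, which proves property 2. For property 1, use the maximizing $z$ and put the candidates in the appropriate zones, each of which has $\Omega(n)$ positions. ∎

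Lemmas 3, 4, 6, 7 and 8 complete the proof of Theorem 2.

**Corollary 9.** *LMSR pricing is #P-hard for every nonconstant bet type that depends only on the relative order of a fixed number of candidates.*

*Proof.* Such a bet is regular, and it takes both values when all its arguments lie in one zone. ∎

## 7 Hardness of Approximation

The subset betting sum is a nonnegative permanent, so it has a randomized approximation scheme [14]. One might hope that some untiered menus behave similarly. Without congruences, none does unless $\mathsf{NP}=\mathsf{RP}$.

**Theorem 10.** *Fix an untiered regular menu with $\mu=1$, and allow quantities of either sign. It is NP-hard to compute the maximum payout of a bundle. For every fixed $\delta>0$, it is NP-hard to approximate LMSR prices within additive error $1/2-\delta$.*

*Proof.* We start with the maximum payout. Rules can be enforced by adding a large multiple of the number of obeyed rules.

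*Cases (P) and (B).* Let $E$ be a nonempty set of model securities, and let $\mathrm{opt}$ be the largest number of them that can pay together. Use the simulation with $\eta=1/(12|E|)$, and maximize

$$\sum_s\Big(\sum_{e\in E}g_{s,e}-\frac{3|E|}{D}\Lambda_s\Big)$$

subject to the rules, after clearing denominators. By property 1 and the action of $G^m$, the value $m\cdot\mathrm{opt}$ is attainable. By property 2, all but $O(1)$ slots contribute at most $\mathrm{opt}+1/4$ if faithful, and at most 0 if unfaithful. For a polynomially large $m$, the maximum divided by $m$ lies in $[\mathrm{opt},\mathrm{opt}+1/2]$. This determines $\mathrm{opt}$.

*Case (S).* We reduce from directed Hamiltonian path. Since $\mu=1$, a class is just a gap.

Consider any $z$ and any gap $\gamma$ with $\mathrm{base}_z(\gamma,\dots,\gamma)=0$. The hits in $\gamma$ are the translates of finitely many patterns. Taking all translates in $\mathbb Z$ gives a hypergraph with ordered edges, in which all points have the same degree. Only finitely many hypergraphs arise in this way. In a nonempty one, the components are arithmetic progressions, which we call *lanes*. Consecutive points of a lane are joined by a path of $O(1)$ edges. Let $H$ be one of these hypergraphs with the largest degree, $d>0$.

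A *rod* is a copy of the hypergraph that $H$ induces on $L$ consecutive points of a lane. Here $L$ is a constant, large compared with the $O(1)$ terms below. Every point of $H$ is leftmost in some edge and rightmost in another, so points near an end of the rod have short paths into its interior. Hence the rod is connected, and each of its points of degree below $d$ is within $O(1)$ steps of the first or last point.

A slot contains one rod of candidates for each of the $k$ vertices of the input digraph. The rules require every edge of a rod to pay 1, and every $J$-tuple of slot candidates that meets several slots to pay 0. Fix an edge of $H$ that straddles two consecutive rods of a lane. The *link* from rod $i$ to rod $j$ is the corresponding security on the end of $i$ and the start of $j$. We maximize the number of paying links that correspond to arcs, summed over all slots.

If there is a Hamiltonian path, place the rods of each slot consecutively along a lane of $H$ in path order, with the slots far apart. This obeys the rules and gives the value at least $m(k-1)$.

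Conversely, consider an ordinary slot, with single candidates as items. The rules among its witnesses show that the base value vanishes on all tuples of its gaps. So all paying tuples in the slot are hits. Each rod therefore lies in one lane of one gap, whose hypergraph has degree at most $d$.

Except within distance $O(1)$ of the rod's first and last candidates, each candidate of the rod has $d$ edges within the rod. Such a candidate has no other edges. Following the short paths, we see that away from these two ends the rod contains both lane neighbors of each of its points. Since the rod is finite, it occupies the interval of its lane between the two ends, up to $O(1)$ points at each end.

A paying link puts the end of one rod near the start of another in the same lane. The rods are disjoint, so they point in the same direction. Two paying links out of one rod, or into one rod, would force two rods to overlap. Paying links cannot form a cycle, because positions are monotone along them. So the paying links form disjoint paths.

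If there is no Hamiltonian path, the total is thus at most $m(k-2)+O(k^2)$. This is less than $m(k-1)$ for a polynomially large $m$.

*Prices.* Let $T$ be a bundle, scaled to have integer coefficients. Buy $b\ln\lceil2n!/\delta\rceil$ copies of it. Rankings that do not maximize $T$ then have total probability at most $\delta/2$.

Estimate the price of a security $S$. If the estimate is at least $1/2$, then $S$ pays in some maximizer, and we replace $T$ by $T+S$. Otherwise $S$ fails to pay in some maximizer, and we replace $T$ by $T-S$. To keep only old maximizers, we double $T$ before adding or subtracting $S$ in the first step. We use a larger initial factor for several steps: if $T$ names $N$ securities, multiply it by $N+1$ once at the start.

After each step, the maximizers of the new bundle are exactly the maximizers of the original bundle that have all the payoffs chosen so far, and this set is nonempty. After $N$ steps we know the payoff of every named security in some maximizer, and hence the maximum payout. ∎

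For tiered menus, the dynamic program of Section 4.1 also computes the maximum payout, with maximization in place of summation. So for regular menus without congruences, exact pricing, approximate pricing and worst-case payout have the same boundary of tractability, assuming $\mathsf P\ne\mathsf{NP}$.

Congruences break this equivalence. Consider the bet "$\sigma(i)$ is odd and $\sigma(j)=\sigma(i)+1$." It is untiered, so pricing it is #P-hard. Its worst-case payout is a maximum-weight matching problem and takes polynomial time.

## 8 Conclusions

Among finite regular menus on rankings, the hardness found in [7] extends to every menu that is not tiered. Each such menu simulates pair, subset or Boolean betting, through its dependence on order, proximity or zones, respectively.

Our classification does not cover menus whose number of bet types grows with $n$, or arithmetic bets such as "A beats B by more than B beats C." We also leave open which menus with congruences admit approximate pricing. Lemma 4 does not use regularity, so it applies to any other language for which a simulation can be found.
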